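# No score of finite order is a statistical depth function

Claude

*Autonomous unpublished manuscript*

**Abstract**
Comparison-based centrality measures rate an item by comparing it with a few random items and averaging the outcomes. Such scores are commonly judged against the axioms of statistical depth functions, and several are known to violate them. We prove that no better choice of score can avoid this. In every dimension $d\ge2$, the expectation of a bounded function of finitely many sample points is identically zero if it is invariant under similarities, decreases along rays from a deepest point, and vanishes at infinity. This holds even if the score may use coordinates. Consequently, no nontrivial multivariate depth function has an unbiased estimator. We then ask only for maximality at the center of centrally symmetric distributions. For triplet scores on at most $d$ sample points, this is still incompatible with vanishing at infinity for all distributions. If all axioms are restricted to centrally symmetric distributions, a score based on Kendall's $\tau$ satisfies them, and for $d\ge 3$ it is essentially the only such triplet score on at most three sample points.

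**Keywords** Ordinal information · Triplets · Centrality measures · Statistical depth functions · U-statistics · Unbiased estimation

## 1 Introduction

Suppose that we want to order the items of a dataset from central to outlying, but can inspect them only through *triplet comparisons*

$$\|x-y\|\overset{?}{<}\|x-z\|\,,\tag{1}$$

where $x$ is called the anchor. The usual method is to compare an item with a few randomly drawn ones, award points for the outcome, and average. The outlier score of Heikinheimo and Ukkonen [5], the central score of Kleindessner and von Luxburg [7], and the rank score of Rendsburg and Garreau [14] all work this way. Being averages, they can be estimated without bias from whichever random tuples a crowd has labeled.

The benchmark for a notion of centrality is the list of axioms for statistical depth functions by Zuo and Serfling [18]. Rendsburg and Garreau [14] ask whether the rank score meets it for $d\ge2$, and whether a flawed proof for the central score can be repaired. Counterexamples for these two scores have since appeared [2,12]. They leave the underlying question open: would other weights, or larger tuples, give a depth function?

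This paper makes the following contributions:

- **Impossibility for all scores.** For $d\ge2$, no nonzero score on any number of sample points is a depth function, whether or not it is based on comparisons (Theorem 1). As a consequence, no nontrivial depth function can be estimated without bias (Corollary 1).
- **An obstruction specific to comparisons.** A triplet score on at most $d$ sample points that is maximal at the center of symmetric distributions can use the scored item only as an anchor. Unless it is zero, it then fails to vanish at infinity (Theorem 2).
- **What remains possible.** The Kendall score satisfies all axioms on centrally symmetric distributions (Proposition 3). For $d\ge3$ it is, up to scaling, the only triplet score of lowest order that does (Theorem 3).

Sect. 2 reviews earlier results and Sect. 3 fixes the definitions. We prove the general impossibility theorem in Sect. 4 and turn to symmetric distributions in Sect. 5. The longer proofs are in the Appendix.

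## 2 Related work

Depths defined by averages have been examined one at a time. Liu [8] proves that simplicial depth is monotone for angularly symmetric densities, and Zuo and Serfling [18] give discrete counterexamples. Nagy [13] shows that spatial depth need not be monotone. The central score is the lens depth of Liu and Modarres [10], who claimed maximality at the center for centrally symmetric distributions. Kleindessner and von Luxburg [7] found a gap in the proof, and Geenens et al. [2] exhibit planar counterexamples. Failures of the outlier and rank scores on the line appear in [5,14]. Lyu and Zhou [12] note that the rank score peaks near the modes of a well-separated Gaussian mixture. We know of no earlier result that excludes all scores. The link between averages and unbiased estimation goes back to Halmos [4]. The metric halfspace depth of Dai and Lopez-Pintado [1] also uses only comparisons, but it is an infimum and not an average, so our results do not apply to it.

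The Kendall score is the population mean of the first triplet kernel of Kleindessner and von Luxburg [6]. Its monotonicity rests on the same mechanism as that of majority depth [9,18] and of the Kendall depth for rankings of Goibert et al. [3]. Our contribution here is its characterization.

One step of our main proof shows that a map is algebraic if the preimages of lines satisfy equations of bounded degree. It is inspired by work on maps that take lines to algebraic curves, such as Timorin [15], but uses no result from there.

## 3 Preliminaries

**Definition 1** (*Scores*) A *score of order $k$* on $\mathbb R^d$ is a function

$$q(x,P)=\int h(x;y_1,\dots,y_k)\,\mathrm dP(y_1)\cdots\mathrm dP(y_k)\,,$$

where the kernel $h$ is bounded, and measurable in $y_1,\dots,y_k$. It is a *triplet score* if $h$ depends only on the outcomes of the comparisons (1) among $x,y_1,\dots,y_k$.

The outlier, central, and rank scores are triplet scores of order 2. We always take $h$ symmetric in the $y_i$, which does not change $q$. We allow finite measures $P$, since normalization only multiplies $q(\cdot,P)$ by a positive constant. If $P$ and $P'$ have densities and mass at most $M$, then

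$$|q(x,P)-q(x,P')|\le kM^{k-1}\sup|h|\;\|P-P'\|_1\,.\tag{2}$$

We consider the following properties of $q$ at a distribution $P$.

- **P1.** *Similarity invariance.* $q(Tx,TP)=q(x,P)$ whenever $T$ is composed of translations, rotations, and dilations. Here $TP$ is the image measure.
- **P2.** *Maximality at center.* If $P$ is centrally symmetric, that is, invariant under $y\mapsto2\theta-y$ for some $\theta$, then $\theta$ maximizes $q(\cdot,P)$.
- **P3.** *Monotonicity.* There is a point $\theta$ with $q(x,P)\le q(\theta+\alpha(x-\theta),P)$ for all $x$ and all $\alpha\in[0,1]$.
- **P4.** *Vanishing at infinity.* $q(x,P)\to0$ as $\|x\|\to\infty$.

A *statistical depth function* in the sense of [18] is a bounded nonnegative function $D(x,P)$ that is affine invariant, maximal at a center of symmetry, monotone as in P3 from each of its maximizers, and satisfies P4. Property P1 is weaker than affine invariance and holds for every triplet score.

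Let $\mathcal G$ be the class of finite positive combinations of Gaussians $\mathcal N(a,\sigma^2I)$ with $\sigma>0$. The formula for the Gaussian density also makes sense for $a\in\mathbb C^d$. It defines an entire function of $a$ with values in $L^1$, and

$$\|\mathcal N(a,\sigma^2I)\|_1=\exp\big(\|\operatorname{Im}a\|^2/(2\sigma^2)\big)\,.\tag{3}$$

We write $P^a$ for the translate of $P$ by $a$.

**Lemma 1** (Deepest point) *Let a score $q$ satisfy P1, P3, and P4 on $\mathcal G$, and let $R\in\mathcal G$ with $q(\cdot,R)\not\equiv0$. Then the point $\theta(R)$ from P3 is the unique maximizer of $q(\cdot,R)$. For every $\varepsilon>0$, all $P\in\mathcal G$ with sufficiently small $\|P-R\|_1$ satisfy $q(\cdot,P)\not\equiv0$ and $\|\theta(P)-\theta(R)\|\le\varepsilon$.*

*Proof* The function $q(x,R)=q(0,R^{-x})$ is real-analytic in $x$. It is nonnegative by P3 and P4, so its maximum is positive. A second maximizer would make it constant on a segment by P3, hence on a line, contradicting P4. By continuity and P4, its supremum over $\|x-\theta(R)\|\ge\varepsilon$ is therefore smaller than its maximum. The last claim follows from Eq. (2). □

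## 4 Scores and statistical depth functions

The following theorem is our main result.

**Theorem 1** (No score is a depth function) *Let $d\ge2$, and let $q$ be a score of any order that satisfies P1, P3, and P4 for all $P\in\mathcal G$. Then $q(x,P)=0$ for all $x$ and all $P$ with a density.*

The proof sets two properties of the deepest point of a mixture against each other. By Lemma 1, it stays near any component that carries almost all of the mass, however distant the others are. On the other hand, P3 forces it to satisfy an algebraic equation in the mixture weights, whose degree does not depend on the number of components. With enough components, the two properties conflict.

### 4.1 A family of mixtures

Suppose that the theorem fails for $q$. Every density is an $L^1$-limit of elements of $\mathcal G$, so by Eq. (2) there is a probability measure $R\in\mathcal G$ with $q(\cdot,R)\not\equiv0$. We may assume $\theta(R)=0$. Choose $\eta\in(0,1)$ such that the conclusion of Lemma 1 holds with $\varepsilon=1/4$ whenever $\|P-R\|_1\le2\eta$.

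Write points as $x=(x',x_d)\in\mathbb R^{d-1}\times\mathbb R$, and let $S=[-1,1]^{d-1}$. The map $s\mapsto R^{(s,0)}$ is continuous from $S$ to $L^1$. Bernstein approximation gives finitely many nodes $s_i\in S$ and polynomials $B_i$, nonnegative on $S$ and with sum 1, such that

$$\Big\|\sum_iB_i(s)R^{(s_i,0)}-R^{(s,0)}\Big\|_1\le\eta\qquad\text{for all }s\in S\,.$$

Let $\kappa$ bound the degrees of the $B_i$. For integers $n,L\ge1$, define

$$Q_{s,t}=\sum_{j=1}^nt_j\sum_iB_i(s)\,R^{(s_i,\,jL)}\,.$$

This mixture has $n$ clusters at spacing $L$. Their weights are $t_1,\dots,t_n$, and $s$ moves them sideways. Let $U_j=\{t\in[0,\infty)^n:\|t-e_j\|_1\le\eta\}$ and $U=\bigcup_jU_j$. For $s\in S$ and $t\in U_j$, we have $\|Q_{s,t}-R^{(s,jL)}\|_1\le2\eta$. By Lemma 1, $\theta(s,t):=\theta(Q_{s,t})$ is well defined and continuous on $S\times U$, and

$$\|\theta(s,t)-(s,jL)\|\le1/4\qquad\text{for }s\in S,\ t\in U_j\,.\tag{4}$$

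### 4.2 The deepest point is algebraic

The first step produces a polynomial in $(s,t)$ that indicates the direction from any point $(c,0)$ to the deepest point.

**Proposition 1** (Direction of the deepest point) *For all $n$ and $L$, there is a function $\psi(v,c,s,t)$, where $v\in\mathbb R^d\setminus\{0\}$ and $c\in\mathbb R^{d-1}$, with the following properties.*

*(i) It is a polynomial of degree at most $k\kappa$ in $s$ and at most $k$ in $t$. Its coefficients are real-analytic in $(v,c)$ and depend on $v$ only through $v/\|v\|$.*

*(ii) For some $(c,s,t)$, it is not constant in $v$.*

*(iii) Let $(s,t)\in S\times U$ and $u=\theta(s,t)-(c,0)$. Then $\psi(v,c,s,t)\le\psi(v+\tau u,c,s,t)$ for all $\tau\ge0$ for which both sides are defined.*

*Proof* We add a light and very small copy of $R$ at $(c,0)$ and zoom in on it. At that scale, P3 says that the score increases in a direction close to $u$. The function $\psi$ is the leading term of this local picture, far from the copy. The details are in Appendix A. □

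**Proposition 2** (Algebraic relation) *There is an integer $N$, depending only on $d$, $k$, and $\kappa$, with the following property. For all $n$ and $L$, there is a nonzero real polynomial $\Pi(t,\lambda)$ of total degree at most $N$ such that every $t\in U$ admits an $s\in S$ with $\Pi(t,\theta_d(s,t))=0$.*

*Proof* By Proposition 1, the parameters for which $\theta(s,t)$ lies on a given line satisfy an equation of bounded degree. Turning the line about $\theta(s,t)$ preserves this incidence. Differentiating then locates $\theta(s,t)$ on the line by algebraic operations. Appendix B carries this out. □

*Proof of Theorem 1* Fix $n=N+1$, and let $\Pi_L$ be the polynomial of Proposition 2 for the spacing $L$. Normalize $\Pi_L(t,L\lambda)$ so that its coefficient vector has length 1. Along a subsequence $L\to\infty$, these polynomials converge to a nonzero polynomial $\Pi_\infty$ of degree at most $N$.

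The sets $U_j$ do not depend on $L$. For $t\in U_j$, Eq. (4) shows that $\Pi_L(t,L\lambda)$ has a zero $\lambda$ with $|\lambda-j|\le1/(4L)$. Hence $\Pi_\infty(t,j)=0$ on $U_j$. Since $U_j$ has nonempty interior, $\lambda-j$ divides $\Pi_\infty$. This holds for $j=1,\dots,N+1$, which contradicts the degree bound. □

### 4.3 Consequences

Theorem 1 covers every bounded rule that examines $x$ and a bounded number of random items through comparisons of distances. The comparisons may be chosen adaptively and may involve four points. It also yields a statement about depth functions in general.

**Corollary 1** (No unbiased estimator) *Let $d\ge2$, and let $D$ be a statistical depth function that is not identically zero on distributions with a density. For no sample size $k$ are there statistics $T_x(Y_1,\dots,Y_k)$ with $\mathbb E_PT_x=D(x,P)$ for all $x$ and all $P$ with a density.*

*Proof* Suppose that such statistics exist, and symmetrize them. For distributions $P_1,\dots,P_k$ with densities, polarization gives

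$$k!\int T_x\,\mathrm dP_1\cdots\mathrm dP_k=\sum_{\emptyset\ne I\subset\{1,\dots,k\}}(-1)^{k-|I|}|I|^k\,D\Big(x,\frac1{|I|}\sum_{i\in I}P_i\Big)\,.$$

By Lebesgue's differentiation theorem, $|T_x|\le(2k)^k\sup D$ almost everywhere. Thus $D$ agrees with a score on distributions with a density. For $P\in\mathcal G$, the function $D(\cdot,P)$ is then continuous. It is also nonnegative and vanishes at infinity, so it has a maximizer and P3 holds. Theorem 1 gives a contradiction. □

Simple examples delimit Theorem 1. For $d=1$, the central score $2F(x)(1-F(x))$, where $F$ is the distribution function, satisfies P1–P4 on densities. In any dimension, the product $\prod_iF_i(x_i)(1-F_i(x_i))$ over the marginals is a score that lacks only rotation invariance. The central score satisfies P1 and P4, so P3 cannot be dropped. Halfspace depth satisfies all axioms [18], so finite order is essential.

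## 5 Characterization of triplet scores that find the center

We now give up P3 and ask only for P2 and P4. With access to coordinates this is easy. The variant $1-\|\mathbb E[(Y-x)/\|Y-x\|]\|^2$ of spatial depth is a score of order 2 with both properties in every dimension. No triplet score can match it.

**Theorem 2** (The scored item must be the anchor) *Let $d\ge\max(k,2)$, and let $q$ be a triplet score of order $k$ that satisfies P2 for all centrally symmetric distributions with a density.*

*(a) On configurations without ties, $h$ is determined by the comparisons anchored at $x$ and the comparisons among $y_1,\dots,y_k$.*

*(b) If $q$ also satisfies P4 for all distributions with a density, then it is zero on all of them.*

*Proof* For (a), we place the center almost on a sphere across which $h$ may jump. Then P2 forces a symmetrized jump to vanish, and we show that symmetrization cannot cancel a nonzero jump. See Appendix C.

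For (b), fix $u\ne0$. The limit $h_u(y)=\lim_{\tau\to\infty}h(\tau u;y)$ exists, because each comparison is the sign of a polynomial in $\tau$. By P4, $\int h_u\,\mathrm dP^{\otimes k}=0$ for every density $P$. Polarization gives $h_u=0$ almost everywhere.

Now let $(0;y_1,\dots,y_k)$ have no ties. After a small perturbation, the $y_i$ are linearly independent, and we can choose $u$ with $\langle u,y_i\rangle=-\|y_i\|^2$ for all $i$. For large $\tau$, the point $\tau u$ ranks the $y_i$ as the origin does, and this persists in a neighborhood of $y$. By (a), $h_u$ equals $h(0;y)$ on that neighborhood. Hence $h(0;y)=0$. □

In particular, no nonzero triplet score satisfies P2 and P4 in all dimensions. For $k=2$, part (a) and the symmetry of $h$ leave only constants. Thus every nonconstant linear combination of the outlier, central, and rank scores violates P2 in every dimension $d\ge2$. Part (a) also shows where to look for a score that does satisfy P2.

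**Definition 2** (*Kendall score*) Let $Y,Z,W\sim P$ be independent, and put $\zeta(x)=\operatorname{sgn}(\|x-Z\|-\|x-Y\|)$. The *Kendall score* is $q_K(x,P)=\mathbb E[\zeta(x)\zeta(W)]$.

It rewards $x$ for answering a random comparison in the same way as a random item, and it needs two comparisons per sample.

**Proposition 3** (Kendall score under symmetry) *Let $d\ge2$, and let $P$ have a density and be centrally symmetric. Then $q_K(\cdot,P)$ is nonnegative, strictly decreasing along every ray from the center, and vanishes at infinity.*

*Proof* Let the center be the origin. Write the bisector of $Y$ and $Z$ as $\{\langle\nu,\cdot\rangle=c\}$ with $\|\nu\|=1$ and, almost surely, $c>0$. Then $\zeta(x)\zeta(W)=\operatorname{sgn}(c-\langle\nu,x\rangle)\operatorname{sgn}(c-\langle\nu,W\rangle)$. Averaging over $W\mapsto-W$ and then over $(Y,Z)\mapsto(-Y,-Z)$ yields

$$q_K(x,P)=\mathbb P\big(|\langle\nu,x\rangle|<c,\ |\langle\nu,W\rangle|<c\big)\,.\tag{5}$$

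This is nonnegative and nonincreasing along rays. It tends to zero when $\|x\|\to\infty$ and $x/\|x\|\to u$, because $\langle\nu,u\rangle\ne0$ almost surely. Compactness of the sphere gives P4.

For strictness, let $x\ne0$ and $0\le\alpha<1$. Choose a Lebesgue point $y_0\notin\mathbb Rx$ at which the density is positive, and a unit vector $\nu_0$ with $0\le\alpha\langle\nu_0,x\rangle<\langle\nu_0,y_0\rangle<\langle\nu_0,x\rangle$. Consider the event that $Y$ lies within $\varepsilon r$ of $y_0+r\nu_0$ while $Z$ and $W$ lie within $\varepsilon r$ of $y_0-r\nu_0$. For small $\varepsilon$ and then small $r$, it has positive probability. On it, the event in Eq. (5) occurs for $\alpha x$ but not for $x$. □

**Theorem 3** (Uniqueness of the Kendall score) *Let $d\ge3$. A triplet score $q$ of order at most 3 satisfies P2 for all centrally symmetric distributions with a density if and only if $q=c_1q_K+c_0$ on distributions with a density, for some constants $c_1\ge0$ and $c_0$.*

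*Proof* Sufficiency follows from Proposition 3. For necessity, Theorem 2(a) leaves six kernel values. Appendix D determines them by placing the center almost on a bisector. □

## 6 Conclusion and future work

Beyond dimension one, averaging over a bounded number of items is incompatible with the depth axioms. The failures of the outlier, central, and rank scores are thus instances of a general obstruction. One must either use functionals that have no unbiased estimator or restrict the class of distributions. On centrally symmetric distributions, the Kendall score is the simplest comparison-based solution.

Two questions remain. We do not know whether Theorem 1 needs invariance under dilations. We also do not know whether Theorem 2(b) holds for triplet scores that are tailored to one dimension $d$ and have order $k>d$.

## Appendix

## A Proof of Proposition 1

Fix a free ultrafilter on $\mathbb N$, and write $\operatorname{Lim}_l$ for the limit along it. Let $y=(c,0)$ and $T_lz=l(z-y)$. For $p\ge0$, define

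$$\Lambda_l(\xi)=q(\xi,\,T_lQ_{s,t}+pR)\,,\qquad\Lambda=\operatorname{Lim}_l\Lambda_l\,,\qquad\Psi(v)=\operatorname{Lim}_l\frac1l\int_0^l\Lambda(e^rv)\,\mathrm dr\,.$$

These functions are polynomials in $(p,s,t)$ with uniformly bounded coefficients. Their degrees are at most $k$ in $p$, at most $k\kappa$ in $s$, and at most $k$ in $t$. The coefficient of $p^k$ in $\Lambda$ is $q(\xi,R)$.

**Regularity.** The variances of all Gaussian components are bounded below uniformly in $l$. By translation invariance and Eq. (2), the $\Lambda_l$ are therefore uniformly Lipschitz in $\xi$, and so is $\Lambda$. Since $\Lambda$ is bounded, $\Psi(\rho v)=\Psi(v)$ for $\rho>0$.

Let $O$ be a rotation and $\rho>0$. By P1, $\Lambda_l(\rho O^\top e_d)$ is the score of the origin after applying $z\mapsto Oz-\rho e_d$ to the measure. A component $\mathcal N(a,\sigma^2I)$ of $Q_{s,t}$ or of $R$ then becomes, respectively,

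$$\mathcal N\big(lO(a-y)-\rho e_d,\ l^2\sigma^2I\big)\qquad\text{or}\qquad\mathcal N\big(Oa-\rho e_d,\ \sigma^2I\big)\,.$$

By Eq. (3), the coefficients of $\Lambda_l(\rho O^\top e_d)$ extend to entire functions of $(O,c)\in\mathbb C^{d\times d}\times\mathbb C^{d-1}$. These are bounded on compact sets *uniformly in $l$ and $\rho$*. Averages preserve this property, and so do ultrafilter limits, by Montel's theorem.

Locally on the unit sphere, we can choose $O$ with $O^\top e_d=v$ as an analytic function of $v$. It follows that the coefficients of $\Psi$ are real-analytic in $(v,c)$ for $v\ne0$. It also follows that the functions $v\mapsto\Lambda(\rho v)$, $\rho>0$, are equicontinuous on the unit sphere.

**Monotonicity.** Fix $c$ and $(s,t)\in S\times U$, and let $u=\theta(s,t)-y$. By Eq. (4), $u\ne0$. The measure $Q_{s,t}+pT_l^{-1}R$ has distance $p$ from $Q_{s,t}$. By Lemma 1, for small $p$ it has a deepest point $y+u_{l,p}$, and $u_{l,p}\to u$ as $p\to0$, uniformly in $l$.

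The deepest point for $\Lambda_l$ is then $l\,u_{l,p}$. For $0\le\tau\le l$, P3 gives

$$\Lambda_l(\xi)\le\Lambda_l(\xi+\tau u_{l,p}-\tau\xi/l)\,.$$

Put $u_p=\operatorname{Lim}_lu_{l,p}$, so that $u_p\to u$ as $p\to0$. The uniform Lipschitz bound yields, for all $\tau\ge0$,

$$\Lambda(\xi)\le\Lambda(\xi+\tau u_p)\qquad\text{and hence}\qquad\Psi(v)\le\Psi(v+\tau u_p)\,.\tag{6}$$

**Nontriviality.** Let $p$ be small. By Eq. (6), $\Lambda(\pm\rho u_p)$ converges as $\rho\to\infty$, and the limit must be $\Psi(\pm u_p)$. The direction of $\xi\pm\tau u_p$ tends to that of $\pm u_p$ as $\tau\to\infty$. By equicontinuity, $\Lambda(\xi\pm\tau u_p)$ has the same limit. Therefore

$$\Psi(-u_p)\le\Lambda(\xi)\le\Psi(u_p)\qquad\text{for all }\xi\,.$$

If $\Psi$ were independent of $v\ne0$, then $\Lambda$ would be constant in $\xi$ for all small $p$. So would its coefficient $q(\xi,R)$, contradicting P4 and $q(\cdot,R)\not\equiv0$.

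Write $\Psi=\sum_mp^m\Psi_m$. Let $m$ be the smallest index such that $\Psi_m$ depends on $v\ne0$ for some $(c,s,t)$, and set $\psi=\Psi_m$. Then (i) and (ii) hold. For (iii), divide $\Psi(v+\tau u_p)-\Psi(v)\ge0$ by $p^m$ and let $p\to0$. □

## B Proof of Proposition 2

A set is called *definable* if it is obtained by finitely many Boolean operations, products, and projections from inequalities between polynomials and restrictions of real-analytic functions to compact boxes. A map is definable if its graph is. These sets form the o-minimal structure $\mathbb R_{\rm an}$. We use the following standard facts [16, Chapters 4, 6, 7; 17].

- **(F1)** A definable family of nonempty sets has a definable selection.
- **(F2)** A definable set with empty interior is nowhere dense. A definable map on an open set is $C^1$ outside a closed, nowhere dense, definable set.
- **(F3)** Under an injective definable map between subsets of the same space $\mathbb R^m$, preimages of nowhere dense definable sets are nowhere dense.
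- **(F4)** A semialgebraic subset of $\mathbb R^m\times\mathbb R^{m'}$ with finite fibers over $\mathbb R^m$ is covered by finitely many graphs of semialgebraic $C^1$ maps on open subsets of $\mathbb R^m$.

We also use the gradient inequality of Łojasiewicz [11]. If $g$ is real-analytic near $\beta$, then $|g(b)-g(\beta)|^\vartheta\le K\|\nabla g(b)\|$ near $\beta$ for some $K,\vartheta>0$.

**Step 1: An equation for incidence.** For $b\in\mathbb R^{d-1}$, put

$$\mu(b,c,s,t)=\|\nabla_b\,\psi((b,1),c,s,t)\|^2\,,\qquad\beta(c,s,t)=\frac{\theta'(s,t)-c}{\theta_d(s,t)}\,,$$

where $\theta=(\theta',\theta_d)$. By Eq. (4), $\theta_d\ge3/4$. The vector $u$ of Proposition 1 is a positive multiple of $(\beta,1)$.

Fix $c$ and $(s,t)\in S\times U$ such that $\psi$ is not constant in $v$. By (i) and (iii), $\psi(v)\le\psi(u+v/\tau)\to\psi(u)$ as $\tau\to\infty$. Thus $u$ maximizes $\psi$, and in the same way $-u$ minimizes it.

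Suppose that $\psi(v)=\psi(u)$ for some $v\notin\mathbb Ru$. Then $\psi$ is constant on the arc of directions from $v$ to $u$. By analyticity it is constant on the whole great circle, so $\psi(-u)=\psi(u)$, a contradiction. Hence $\beta$ is a strict maximizer of $b\mapsto\psi((b,1))$. By the gradient inequality, it is an isolated zero of $\mu(\cdot,c,s,t)$.

Let $C=\{c:\|c\|<1/4\}$. On $C\times S\times U$, let $\varrho(c,s,t)$ be the distance from $\beta$ to the other zeros of $\mu(\cdot,c,s,t)$, capped at 1. The map $\theta$ is definable, being the unique maximizer over a large box of the analytic function $q(x,Q_{s,t})$. Therefore $\beta$ and $\varrho$ are definable too.

By (ii) and analyticity, the triples $(c,s,t)$ for which $\psi$ is constant in $v$ form a nowhere dense set. By (F2), there is thus an open definable set $\Omega$, dense in $C\times S\times U$, on which $\theta$ is $C^1$ and $\varrho$ is positive and continuous.

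**Step 2: Moving the line.** Let $B=\{b:\|b\|<1/(4nL+4)\}$ and $(b,c,t)\in B\times C\times U$. By Eq. (4), the continuous map

$$s\mapsto s-\theta'(s,t)+b\,\theta_d(s,t)+c$$

sends $S$ into the ball of radius $3/4$. By Brouwer's theorem, it has a fixed point. By (F1), we can select a definable $s^*=s^*(b,c,t)\in S$ with

$$\theta'(s^*,t)-b\,\theta_d(s^*,t)=c\,.\tag{7}$$

Equivalently, $b=\beta(c,s^*,t)$, so the map $(b,c,t)\mapsto(c,s^*,t)$ is injective. By (F2) and (F3), there is an open definable set $X$, dense in $B\times C\times U$, on which $s^*$ is $C^1$ and $(c,s^*,t)\in\Omega$.

On $X$, let $M$ be the Jacobian of $s\mapsto\theta'(s,t)-b\,\theta_d(s,t)$ at $s^*$. Differentiating Eq. (7) gives $M\,\partial_cs^*=I$ and $M\,\partial_bs^*=\theta_dI$. Hence $M$ is invertible, and

$$\partial_{b_1}s^*=\theta_d(s^*,t)\,\partial_{c_1}s^*\,,\qquad\partial_{c_1}s^*\ne0\,.\tag{8}$$

Moreover, $s^*$ is an isolated zero of $\mu(b,c,\cdot,t)$. Indeed, for $s$ near $s^*$ we have $\|\beta(c,s,t)-b\|<\varrho(c,s,t)$. So $\mu(b,c,s,t)=0$ forces $\beta(c,s,t)=b$, and then $s=s^*$ by the inverse function theorem.

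**Step 3: Elimination.** Let $V$ be the space of real polynomials in $s$ of degree at most $2k\kappa$. This space does not depend on $n$ or $L$. The set of pairs $(f,s)$ such that $s$ is an isolated zero of $f\in V$ is semialgebraic and has finite fibers over $V$. Cover it as in (F4) by the graphs of maps $\sigma_1,\dots,\sigma_r$.

Put $f(b,c,t)=\mu(b,c,\cdot,t)\in V$. The definable sets on which $s^*=\sigma_i\circ f$ cover $X$. By (F2), the union of their interiors is dense, and we replace $X$ by this union. By Eq. (8), at each point of $X$ there is an $i$ such that $\lambda=\theta_d(s^*,t)$ is the unique solution of

$$\mathrm D\sigma_i(f)[\partial_{b_1}f]=\lambda\,\mathrm D\sigma_i(f)[\partial_{c_1}f]\,.$$

Regard this as a condition on $w=(f,\partial_{b_1}f,\partial_{c_1}f)\in V^3$ and $\lambda$. It defines a semialgebraic set $\Gamma\subset V^3\times\mathbb R$ that has finite fibers over $V^3$ and depends only on $d$ and $k\kappa$.

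Let $p_1,\dots,p_J$ be nonzero polynomials whose signs determine membership in $\Gamma$. For every $(w,\lambda)\in\Gamma$, some $p_j(w,\cdot)$ vanishes at $\lambda$ without being the zero polynomial. Otherwise all signs would be constant near $\lambda$, and the fiber would contain an interval.

By Baire's theorem, we can fix $(b,c)$ such that $\{t:(b,c,t)\in X\}$ is dense in $U$. Then $w=w(t)$ is a polynomial map of degree at most $2k$. Let $\Pi(t,\lambda)$ be the product of those $p_j(w(t),\lambda)$ that are not identically zero. It is nonzero, and its degree is at most $N:=2k\sum_j\deg p_j$. It vanishes at $(t,\theta_d(s^*,t))$ for a dense set of $t\in U$. Compactness of $S$ and continuity of $\theta$ extend the claim to all $t\in U$. □

## C Proof of Theorem 2(a)

We first show that averaging over sign changes cannot annihilate a function of comparisons.

Describe a configuration $y_0=0,y_1,\dots,y_k$ by its Gram matrix $G_{ij}=\langle y_i,y_j\rangle$, $1\le i,j\le k$. Since $d\ge k$, every matrix in the convex cone $\mathcal C$ of positive definite matrices occurs. The squared distances $D_{0i}=G_{ii}$ and $D_{ij}=G_{ii}+G_{jj}-2G_{ij}$ are linear coordinates on the symmetric matrices. Comparisons are signs of the *comparison forms* $D_{ij}-D_{im}$ with distinct $i,j,m\in\{0,\dots,k\}$. All of them vanish at the matrix $G^\circ$ of the regular simplex, which has diagonal entries 1 and other entries $1/2$. For $\epsilon\in\{\pm1\}^k$, let $G^\epsilon_{ij}=\epsilon_i\epsilon_jG_{ij}$.

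Let $\pi$ be a partition of $\{1,\dots,k\}$. Call $G_{ij}$ a *cross entry* if $i$ and $j$ lie in different blocks. Let $E_\pi$ be the set of sign vectors that are constant on blocks. A linear space $X$ of symmetric matrices is *$\pi$-admissible* if

- it is defined by equations without cross entries,
- it contains $G^\circ$, and
- the diagonals of its elements fill $\mathbb R^k$.

The *walls* of $X$ are the hyperplanes of $X$ cut out by the comparison forms that do not vanish identically on $X$. A *step function* on $X$ is a locally constant function on the complement of the walls in $X\cap\mathcal C$.

**Lemma 2** (No cancellation) *Let $f$ be a step function on a $\pi$-admissible space $X$. If $\sum_{\epsilon\in E_\pi}f(G^\epsilon)=0$ for almost all $G\in X\cap\mathcal C$, then $f=0$.*

*Proof* We use induction on the number of blocks. Let $W=X\cap\{\ell=0\}$, where the comparison form $\ell$ contains a cross entry. If there is only one block, no such form exists. Let $\pi'$ arise from $\pi$ by merging the blocks joined by the cross entries of $\ell$. Then $W$ is $\pi'$-admissible, because $\ell(G^\circ)=0$ and $\ell=0$ can be solved for a cross entry.

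Every $\epsilon\in E_{\pi'}$ preserves $\ell$. We claim that no other $\epsilon\in E_\pi$ maps $W$ to a wall. Suppose that $\ell'(G^\epsilon)=\gamma\,\ell(G)$ on $X$ for a comparison form $\ell'$ and some $\gamma\ne0$. The cross entries are free coordinates on $X$. Hence $\ell$ and $\ell'$ contain the same cross entries, and the cross parts and the remaining parts of the two sides agree separately.

*Case I: one cross entry.* Up to sign, $\ell=2G_{ij}-\lambda$ and $\ell'=2G_{ij}-\lambda'$, where $\lambda$ and $\lambda'$ contain no cross entry. Then $\gamma=\epsilon_i\epsilon_j$ and $\lambda'=\gamma\lambda$ on $X$. Since $\lambda(G^\circ)=\lambda'(G^\circ)=1$, we get $\epsilon_i=\epsilon_j$.

*Case II: two cross entries.* These determine the form up to sign, so we may take $\ell=\ell'=G_{jj}-G_{mm}-2G_{ij}+2G_{im}$. As $G_{jj}-G_{mm}$ is not identically zero on $X$, we have $\gamma=1$. Hence $\epsilon_i=\epsilon_j=\epsilon_m$.

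This proves the claim. The jump $f_W$ of $f$ across $W$ is a step function on $W$. By the claim, the jump of $\sum_{\epsilon\in E_\pi}f(G^\epsilon)$ at almost every $G\in W\cap\mathcal C$ equals $\sum_{\epsilon\in E_{\pi'}}f_W(G^\epsilon)$. This sum must vanish, so $f_W=0$ by induction.

Thus $f$ jumps only across walls without cross entries, and it is constant on each convex cell into which those walls divide $X\cap\mathcal C$. For $\epsilon\in E_\pi$, the matrices $G$ and $G^\epsilon$ lie in the same cell. The hypothesis now reads $|E_\pi|f=0$. □

*Proof of Theorem 2(a)* We may assume $k\ge2$. Consider configurations $(0;y,z,w_3,\dots,w_k)$ whose only tie is $\|y-0\|=\|y-z\|$. Let $\Delta(y,z,w)$ be the value of $h$ when the anchor $y$ prefers the scored item, minus its value when $y$ prefers $z$. We show that $\Delta=0$.

Write $[z]$ for the point mass at $z$, and $\overline\nu$ for the sum of a measure $\nu$ and its reflection in the origin. Fix $z\ne0$. Let $A$ be a distribution with a density on the hyperplane $H=\{y:2\langle y,z\rangle=\|z\|^2\}$, and let $Q$ be a distribution with an even density on $\mathbb R^d$. For $\omega\in\{\pm1\}$ and $a,\delta>0$, put

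$$z_\delta=(1+\omega\delta)z\,,\qquad x_\delta=2\delta z\,,\qquad P=\big(Q+a\overline A+a^2\overline{[z_\delta]}\big)*\mathcal N(0,\delta^4I)\,.$$

By P2, $q(x_\delta,P)-q(0,P)\le0$. This difference is a polynomial in $a$ whose coefficients are bounded uniformly in $\delta$. We compute the limits of the coefficients of $a^0,\dots,a^3$ as $\delta\to0$ by dominated convergence.

In these terms, at most one sample point comes from an atom. At $\delta=0$, a tie has probability zero if one of the two compared points is drawn from $Q$ or $\overline A$, because both measures give spheres mass zero. The only remaining ties are between $0$ and $z$ with an anchor $y\in H$, and their mirror images. For $y\in H$, up to errors $O(\delta^2)$ that include the Gaussian noise,

$$\|y-z_\delta\|^2-\|y\|^2=\omega\delta\|z\|^2\,,\qquad\|y\mp x_\delta\|^2-\|y\|^2=\mp2\delta\|z\|^2\,.$$

So the anchor $y$ prefers $0$ to $z_\delta$ exactly if $\omega=1$, and the same holds for $-y$ and $-z_\delta$. In contrast, $y$ always prefers $x_\delta$ to $z_\delta$, and $-y$ never prefers $x_\delta$ to $-z_\delta$. In the limit we obtain

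$$-\omega\,k(k-1)\,a^3\int\Delta(y,z,w)\,\mathrm dA(y)\,\mathrm dQ^{\otimes(k-2)}(w)+O(a^4)\le0\,.$$

This holds for both signs $\omega$ and all small $a$, so the integral vanishes.

Now polarize in $Q$, concentrate $A$ near a point $y$, and concentrate the symmetric measures near $\pm w_i$. This gives $\sum\Delta(y,z,\pm w_3,\dots,\pm w_k)=0$, summed over all signs, whenever none of these configurations has a further tie.

The space $X=\{D_{01}=D_{12}\}=\{G_{22}=2G_{12}\}$ is admissible for the partition $\{1,2\},\{3\},\dots,\{k\}$, and $\Delta$ is a step function on it. Since $G^{-\epsilon}=G^\epsilon$, Lemma 2 applies and yields $\Delta=0$.

By its symmetry, $h$ has no jump across any wall $D_{0i}=D_{ij}$. It is therefore constant on the convex cells of $\mathcal C$ cut out by the other comparison forms. These are the comparisons anchored at $x$ and those among the $y_i$. Every configuration without ties can be perturbed into $\mathcal C$ without changing any comparison, which completes the proof. □

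## D Proof of Theorem 3

We may assume $k=3$. The three sample points have the *roles* central (C), middle (M), and outlier (O), according to whether they lie opposite the longest, middle, or shortest side of their triangle. By Theorem 2(a), $h$ depends only on the order in which $x$ ranks these roles.

Suppose that $x$ ranks the point with role $\rho$ in position $j\in\{1,3\}$. Let $g(\rho,j)$ be the value of $h$ when $x$ orders the other two points as this point does, minus its value for the opposite order.

Fix linearly independent unit vectors $y,z$. For generic $w$, let $\rho(w)$ be the role of $w$ in $(y,z,w)$. Let $j(w)=1$ if $\|w\|<1$ and $j(w)=3$ otherwise. Then

$$J(w)=\operatorname{sgn}\langle w,y-z\rangle\;g(\rho(w),j(w))$$

is the gain in $h$ when the origin breaks its tie in favor of $y$ rather than $z$. With $Q$, $\omega$, $a$, and $\delta$ as in Appendix C, put

$$z_\delta=(1+\omega\delta)z\,,\qquad x_\delta=\sqrt\delta\,(y-z)\,,\qquad P=\big(Q+a\overline{[y]}+a\overline{[z_\delta]}\big)*\mathcal N(0,\delta^4I)\,.$$

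Expand $q(x_\delta,P)-q(0,P)\le0$ in $a$ and let $\delta\to0$. Terms with at most one atom have no ties almost surely and tend to zero. Terms of order $a^2$ contain two atoms and a point $w\sim Q$. There are four cases.

- *The same atom twice.* The noise breaks the ties, and almost surely it does so in the same way for $x_\delta$ and $0$ once $\delta$ is small. The limit is zero.
- *Two opposite atoms.* In the limit, the tie between them is broken independently of $w$. Both ways of breaking it have the same $Q$-average, by reflection in the origin. The limit is zero.
- *The pairs $\pm(y,-z_\delta)$.* Since $x_\delta\perp y+z$, the squared distances to the two atoms differ by $-2\omega\delta+o(\delta)$, both from $x_\delta$ and from $0$. The limit is zero.
- *The pairs $\pm(y,z_\delta)$.* The origin prefers $\pm y$ exactly if $\omega=1$. The point $x_\delta$ prefers $y$ to $z_\delta$, and $-z_\delta$ to $-y$.

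Altogether, $-6\omega a^2\int J\,\mathrm dQ+O(a^3)\le0$. Hence $\int J\,\mathrm dQ=0$ for all symmetric $Q$, so $J(w)+J(-w)=0$ for generic $w$. That is,

$$g(\rho(w),j(w))=g(\rho(-w),j(w))\,.$$

Place $y,z,w$ on a short arc of a great circle of the unit sphere, and then move $w$ slightly inward or outward. In this way $w$ can have any role and either position, while $-w$ is always the outlier. So $g(\rho,j)$ does not depend on $\rho$.

The symmetrized Kendall kernel has $g\equiv2/3$. After subtracting a multiple of it, we may assume that $g(\cdot,1)=0$ and $g(\cdot,3)=\gamma$ for a constant $\gamma$. The first condition says that $h$ is a function $\phi$ of the role of the point nearest to $x$. Since O prefers C to M, C prefers M to O, and M prefers C to O, the second says that

$$\phi(\mathrm C)-\phi(\mathrm M)=\phi(\mathrm M)-\phi(\mathrm O)=\phi(\mathrm C)-\phi(\mathrm O)=\gamma\,.$$

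Thus $\gamma=2\gamma$, and $\phi$ is constant. This proves $q=c_1q_K+c_0$. Finally, P2 and Proposition 3 give $c_1\ge0$. □
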